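# Two-Sided Collaborative Double Robustness: Root-n Inference with a Small Unknown Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan and Gruber showed that a treatment mechanism only has to adjust for the covariates that explain the error of an outcome regression. Uniformly valid inference in high dimensions has nevertheless relied on one of the two nuisance functions being simple. We replace that requirement by a condition on the link between them.

Consider $p$ basis functions with a well conditioned Gram matrix, under moment and tail conditions. Call a subset a *separator* if the other basis functions split into a treatment side and an outcome side that are uncorrelated once the subset is regressed out. If a separator of size $s$ exists and $\log(pn)\le n$, our estimator has error $O_P\{n^{-1/2}+s\log(pn)/n\}$. It uses a bound on the design constants, but neither the separator nor its size. Its Wald intervals are uniformly valid when $s\log(pn)=o(\sqrt n)$ and its variance is bounded away from zero. This holds in models where neither nuisance function can be estimated uniformly consistently. The rate is minimax for the additive causal effect with $d\ge n$ main terms, when $4\le s\le d^{1/3}$ and $s\log d\le n$.

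We also drop the design conditions. For a bounded outcome and $d\le e^n$ arbitrarily dependent binary covariates, with a conditional independence separator of fixed size and positivity on small covariate sets, the minimax rate is $\sqrt{\log d/n}$.

## 1 Introduction

In a large observational database, thousands of variables may influence treatment and thousands may influence the outcome, while only a few connect the two. One would like the difficulty of estimating a causal effect to depend on those few.

This is the idea behind the collaborative double robustness of van der Laan and Gruber (2009). Their Theorem 2 shows that the efficient estimating function is unbiased at a misspecified regression $Q$, provided the treatment mechanism conditions on a reduction of the covariates that determines $Q_0-Q$. Both nuisance fits may therefore be wrong. Their asymptotic linearity theorem assumes that the data adaptive search finds such a reduction, and that the resulting remainders are negligible.

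Two questions remain. Can this structure give uniformly valid inference when the reduction is one of exponentially many? And must the reduction explain all of $Q_0-Q$, or only the part connected to treatment?

We answer both for well conditioned bases that satisfy moment and tail conditions. The relevant quantity is the size $s$ of the smallest set of basis functions that separates treatment from outcome in the sense of partial correlation. It never exceeds the sparsity of the outcome residual or of the clever covariate, and it can stay bounded when both are dense. We attain the rate $n^{-1/2}+s\log(pn)/n$, which was previously available with a sparsity in place of $s$.

The proof has two parts.

1. Suppose two fits approximately satisfy the *population* stationarity conditions of the lasso. Then neither can put much weight on the wrong side of any separator. Their errors are nearly orthogonal, even if both are large.
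2. One pass through the data produces such fits, with no sparsity assumption.

### An overview of relevant literature

Robins and Ritov (1997) showed that uniformly consistent estimation needs some restriction on the nuisance functions. The usual restriction in high dimensions is sparsity (Belloni et al., 2014; Zhang and Zhang, 2014). Later work imposes the strong sparsity requirement, of order $\sqrt n/\log p$, on only one nuisance function. See Javanmard and Montanari (2018), Athey et al. (2018), Zhu and Bradic (2018), Bradic, Wager and Zhu (2019), and Wang and Shah (2024). Bradic, Chernozhukov, Newey and Zhu (2019) treat approximate sparsity. Lower bounds are due to Ren et al. (2015) and Cai and Guo (2017).

Recent sharp results for black-box learners also need at least one nuisance function to be well approximated by a learnable class (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Theory for collaborative estimators has been developed under high-level conditions by Ju et al. (2018), Benkeser et al. (2020), and L. van der Laan et al. (2023). In learning theory, Hu and Peale (2023) showed that a task involving two function classes can be easy although each class is complex.

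The use of separators as adjustment sets in a known graph is classical (Tian et al., 1998). Anandkumar et al. (2012) learn Gaussian graphs by exhaustive search over small separators. Choo et al. (2025) learn adjustment sets through an approximate Markov blanket of the treatment. To our knowledge, root-$n$ inference has not been obtained before from a small unknown separator alone.

Several ingredients are borrowed. The lasso criterion for the clever covariate and the cross-fitted estimating function are those of Chernozhukov et al. (2022). The fitting algorithm combines iterative soft thresholding (Daubechies et al., 2004) with the recursive gradient of Nguyen et al. (2017). The lower bounds use the standard second moment method. The main new results are Theorems 1 to 3.

### 1.1 Organization of article

Section 2 defines the estimator and analyzes its nuisance fits. Section 3 proves two-sided collaborative double robustness and gives examples. Section 4 establishes asymptotic linearity and inference. Section 5 proves optimality and treats arbitrarily dependent binary covariates. Section 6 discusses limitations.

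### 1.2 An example to keep in mind

Let $O=(W,A,Y=Y(A))$, with binary $A$ independent of $(Y(0),Y(1))$ given $W$. Put
$$Q_0(a,W)=E_0\{Y(a)\mid W\},\qquad g_0(W)=P_0(A=1\mid W).$$
The additive causal effect is $\psi_0=E_0\{Q_0(1,W)-Q_0(0,W)\}$. Under positivity, the clever covariate is $h_0=A/g_0-(1-A)/(1-g_0)$. Given a vector $X$ of functions of $W$ that includes the constant 1, we use the basis $b=(AX,(1-A)X)$.

Suppose $W$ is uniform on $\{-1,1\}^d$. Let $g_0$ be an arbitrary function of one unknown set of coordinates, and let $Q_0$ be an arbitrary function of $A$ and another unknown set. Suppose the two sets share at most $k$ coordinates, for a fixed known $k$. Assume that $Y$ is bounded, and that $g_0$, $1-g_0$ and $\mathrm{Var}_0(Y\mid A,W)$ are bounded away from zero. Our results then give uniformly valid root-$n$ intervals whenever $\log d=o(\sqrt n)$.

Neither nuisance function is uniformly estimable in this model. Give each half of the coordinates, and draw its values independently from $\{1/4,3/4\}$. When $2^{\lfloor d/2\rfloor}\ge 2n$, the sample contains no information about at least half of those values.

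## 2 The estimator

### 2.1 Parameter and design conditions

We observe $n$ i.i.d. copies of $O=(Z,Y)\sim P_0$. Let $Q_0$ be a specified version of $E_0(Y\mid Z)$. Let $m(Z,f)$ be known and linear in $f$, and define
$$\Psi(f)=E_0\,m(Z,f),\qquad \psi_0=\Psi(Q_0),$$
which we assume finite. In the example, $Z=(A,W)$ and $m(Z,f)=f(1,W)-f(0,W)$.

Fix an initial regression $\bar Q$, which may be zero, and write $r=Q_0-\bar Q$. Fix basis functions $b=(b_1,\dots,b_p)^\top$ of $Z$. Put
$$M=(m(Z,b_k))_{k\le p},\qquad \Sigma=E_0bb^\top,\qquad \ell=\log(pn).$$

We write $\|\cdot\|_q$ for the $L^q(P_0)$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2(P_0)$ norm and inner product. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms.

**Condition (D)** consists of the following three requirements, for a known $\kappa\ge2$.

**Nondegenerate design:** $\|a^\top b\|\ge|a|/\kappa$ for all $a$.

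**Moments:** $\|a^\top b\|_8\le\kappa|a|$ and $\|a^\top M\|_8\le\kappa|a|$ for all $a$, and $\|m(Z,\bar Q)\|_8\le\kappa$.

**Tails:** each variable $\zeta$ among the $b_k$, the $M_k$ and $Y-\bar Q(Z)$ satisfies $E_0\exp(\zeta^2/\kappa^2)\le2$.

The eigenvalues of $\Sigma$ thus lie in $[\kappa^{-2},\kappa^2]$. The matrix is otherwise unknown. Until Section 5, $C$ denotes a constant depending only on $\kappa$, which may change between occurrences.

### 2.2 Balanced fits

Let $F$ be either of the random vectors
$$F^h=M,\qquad F^Q=b\,(Y-\bar Q(Z)).$$
The first is used to fit the clever covariate, and the second to fit $r$. In both cases $\mu=E_0F$ satisfies $|\mu|\le\kappa^2$. Define $G(\theta)=\mu-\Sigma\theta$.

We call $\theta$ **$\lambda$-balanced** for $F$ if, for every $k$,
$$|G_k(\theta)|\le2\lambda,\qquad \theta_kG_k(\theta)\ge\tfrac12\lambda|\theta_k|. \tag{1}$$
Summing the second inequality gives $\theta^\top\Sigma\theta\le\mu^\top\theta$. Every balanced vector therefore satisfies
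$$|\theta|\le\kappa^4. \tag{2}$$

The population lasso solution
$$\theta_\lambda=\arg\min_\theta\{\tfrac12\theta^\top\Sigma\theta-\mu^\top\theta+\lambda|\theta|_1\}$$
is balanced, because $G(\theta_\lambda)=\lambda z_\lambda$ for a subgradient $z_\lambda$ of $|\cdot|_1$ at $\theta_\lambda$.

The ordinary lasso satisfies the sample version of (1). The usual transfer to the population costs $|\theta|_1\sqrt{\ell/n}$. Without sparsity, $|\theta|_1$ can be of order $1/\lambda$, so that bound is useless at $\lambda\asymp\sqrt{\ell/n}$. We instead apply a fresh sample Gram matrix to each *increment* of the fit.

### 2.3 A template for the estimator

**Tuning constants:** Put
$$\eta=\kappa^{-2},\quad\gamma=\kappa^{-4},\quad T=\lceil 2\gamma^{-1}\log n\rceil,\quad\lambda=c_*\sqrt{\ell/n},$$
where $c_*\ge2$ is the constant of Theorem 1.

**Batches:** Split the sample into two halves. From one half take disjoint batches $t=0,\dots,T$ of sizes
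$$n_t=\Big\lfloor\frac n8\Big\{\frac1{(t+1)^2}+\frac1{T+1}\Big\}\Big\rfloor .$$
These sizes sum to less than $n/3$. Let $\hat\Sigma_t$ be the average of $bb^\top$ over batch $t$.

**Recursive fit:** Let $\mathcal T$ act coordinatewise by $x\mapsto\mathrm{sign}(x)(|x|-\eta\lambda)_+$. Start from $\theta_0=0$, and let $\hat G_0$ be the average of $F$ over batch 0. Compute
$$\theta_{t+1}=\mathcal T(\theta_t+\eta\hat G_t)\quad(0\le t\le T),$$
$$\hat G_t=\hat G_{t-1}-\hat\Sigma_t(\theta_t-\theta_{t-1})\quad(1\le t\le T).$$
The output is $\theta_{T+1}$. Call it $\hat\theta$ when $F=F^h$, and $\hat\beta$ when $F=F^Q$.

**Estimate:** Define
$$D(\theta,\beta)(O)=m(Z,\bar Q)+\beta^\top M+\theta^\top b\,\{Y-\bar Q(Z)-\beta^\top b\}.$$
Evaluate $D(\hat\theta,\hat\beta)$ on the other half, and repeat with the halves exchanged. Let $\psi_n$ and $\sigma_n^2$ be the empirical mean and variance of the $n$ resulting values.

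Once the basis has been evaluated, the procedure takes $O(np)$ operations.

### 2.4 The fits are balanced

**Theorem 1.** *There are constants $c_*$, $n_*$ and $C$, depending only on $\kappa$, with the following property. Assume (D), $n\ge n_*$ and $\ell\le n$. For either choice of $F$ there is an event $\mathcal G$, determined by the batches, such that:*

1. *$\Pr(\mathcal G)\ge1-C(\log n)^2/n$;*
2. *on $\mathcal G$, the output $\theta_{T+1}$ is $\lambda$-balanced;*
3. *$E\{|\theta_{T+1}-\theta_\lambda|^2\,1_{\mathcal G}\}\le C/\ell$.*

**Proof.** The constants in Steps 1 to 3 do not depend on $c_*\ge2$. Take $n$ large enough that $T<n$ and
$$n_t\ge\frac n{16}\max\{(t+1)^{-2},(T+1)^{-1}\}.$$

*Step 1: one batch.* For a fixed unit vector $a$, let $\xi_t(a)=(\hat\Sigma_t-\Sigma)a$. The variable $\zeta=b_k\,a^\top b$ has $\|\zeta\|_4\le\kappa^2$ by the moment condition. It has $\|\zeta\|_q\le Cq|a|_1$ for $q\ge2$ by the tail condition. For integers $j\ge3$, Cauchy–Schwarz gives
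$$E_0|\zeta|^j\le\|\zeta\|_4^2\,\|\zeta\|_{2(j-2)}^{j-2}\le\tfrac12j!\,\kappa^4(C|a|_1)^{j-2}.$$
Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound over $k$ yield
$$\Pr\Big[|\xi_t(a)|_\infty>C\big\{\sqrt{\ell/n_t}+|a|_1\ell/n_t\big\}\Big]\le2n^{-3}. \tag{3}$$

Next fix an index set $K$, and let $\chi=(bb^\top a-\Sigma a)_K$. This vector is centered, and $\|c^\top\chi\|_4\le2\kappa^2|c|$ for all $c$. Hence $E|\chi|^4\le C|K|^2$. Its covariance matrix has bounded operator norm, so an independent copy $\chi'$ satisfies $E(\chi^\top\chi')^2\le C|K|$. Expanding the squared norm of the sample mean gives
$$E|\xi_t(a)_K|^2\le\frac{C|K|}{n_t},\qquad
\mathrm{Var}\,|\xi_t(a)_K|^2\le C\Big(\frac{|K|^2}{n_t^3}+\frac{|K|}{n_t^2}\Big). \tag{4}$$

*Step 2: the event.* Define
$$e_t=\hat G_t-G(\theta_t),\qquad y_t=\theta_t+\eta G(\theta_t),\qquad J_t=\{k:|y_{t,k}|>\eta\lambda/2\},$$
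and $N=4/(\gamma\eta\lambda)^2$. For $t\ge1$ put
$$\Delta_t=\theta_t-\theta_{t-1},\qquad a_t=\Delta_t/|\Delta_t|,\qquad K_t=J_t\cup J_{t-1},$$
with $a_t=0$ if $\Delta_t=0$. Both $a_t$ and $K_t$ are determined by batches $0,\dots,t-1$, so they are independent of batch $t$.

Call step 0 bad if $|e_0|_\infty>C_1\sqrt{\ell/n}$. Call step $t\ge1$ bad if $|K_t|\le2N$ and $|a_t|_1\le\sqrt{2N}$, but one of the following fails:
$$|\xi_t(a_t)|_\infty\le C_1(t+1)^2\sqrt{\ell/n},\qquad
\eta\,|\xi_t(a_t)_{K_t}|\le\gamma/2. \tag{5}$$

The coordinates of $F$ are sub-exponential and $\ell\le n$. For $C_1$ large, step 0 is therefore bad with probability at most $2n^{-3}$. Since $\sqrt N\le C\sqrt{n/\ell}$, (3) gives the same bound for a bad step caused by the first inequality in (5).

For the second inequality, note that
$$2N/n_t\le C(T+1)/(c_*^2\ell)\le C/c_*^2 .$$
Choose $c_*$ so large that $2N\le n_t$ and, by (4), the conditional mean of $\eta^2|\xi_t(a_t)_{K_t}|^2$ is at most $\gamma^2/8$ whenever $|K_t|\le 2N$. Chebyshev's inequality and (4) then bound the failure probability by $C/n_t$.

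Let $\mathcal G$ be the event that no step is bad. Summing over $t$ proves the first assertion.

*Step 3: contraction on $\mathcal G$.* The matrix $I-\eta\Sigma$ has operator norm at most $1-\gamma$. Also $y_t=(I-\eta\Sigma)\theta_t+\eta\mu$ and $\eta|\mu|\le1$. Thus $|\theta_t|\le1/\gamma$ implies $|y_t|\le1/\gamma$, and hence $|J_t|\le N$. If in addition $|e_t|_\infty\le\lambda/4$, then $\theta_{t+1}=\mathcal T(y_t+\eta e_t)$ satisfies
$$|\theta_{t+1}|\le|y_t|\le1/\gamma,\qquad\mathrm{supp}\,\theta_{t+1}\subset J_t. \tag{6}$$

Put $\rho=1-\gamma/2$, and increase $c_*$ so that
$$C_1\Big\{1+\sum_{j\ge1}(j+1)^2\rho^{j-1}\Big\}\le c_*/4 .$$
We show by induction on $t\le T$ that $|e_t|_\infty\le\lambda/4$, that (6) holds, and that $|\Delta_{t+1}|\le\rho^t$. This is true at $t=0$, because $|y_0|\le1$.

Suppose it is true before step $t$. Then $\theta_t$ and $\theta_{t-1}$ each have at most $N$ nonzero entries, and $|K_t|\le2N$. Hence (5) holds. The recursion gives
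$$e_t=e_0-\sum_{j=1}^t|\Delta_j|\,\xi_j(a_j). \tag{7}$$
So $|e_t|_\infty\le\lambda/4$, and (6) follows. In particular, $\Delta_{t+1}$ is supported on $K_t$.

The arguments of $\mathcal T$ at steps $t$ and $t-1$ differ by $(I-\eta\hat\Sigma_t)\Delta_t$. Since $\mathcal T$ is 1-Lipschitz in each coordinate,
$$|\Delta_{t+1}|\le\big\{1-\gamma+\eta|\xi_t(a_t)_{K_t}|\big\}|\Delta_t|\le\rho|\Delta_t|.$$
This completes the induction. It also gives $|\Delta_{T+1}|\le1/n$.

*Step 4: balance.* By the definition of $\mathcal T$, we have $\theta_T+\eta\hat G_T-\theta_{T+1}=\eta\lambda z$ for a subgradient $z$ of $|\cdot|_1$ at $\theta_{T+1}$. Therefore
$$G(\theta_{T+1})=\lambda z+e,\qquad e=-e_T+(\eta^{-1}I-\Sigma)\Delta_{T+1}.$$
On $\mathcal G$, for large $n$, we have $|e|_\infty\le\lambda/4+\kappa^2/n\le\lambda/2$. This proves (1).

*Step 5: distance to $\theta_\lambda$.* Let $w=\theta_{T+1}-\theta_\lambda$. Subtracting the two stationarity equations gives
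$$w^\top\Sigma w=-\lambda(z-z_\lambda)^\top w-e^\top w .$$
Every product $(z_k-z_{\lambda,k})w_k$ is nonnegative.

Let $H=\{k:|z_{\lambda,k}|>1/2\}$. This set is nonrandom, and by (2),
$$|H|\le4|G(\theta_\lambda)|^2/\lambda^2\le Cn/\ell .$$
For $k\notin H$ we have $\theta_{\lambda,k}=0$, so $(z_k-z_{\lambda,k})w_k\ge|w_k|/2$. On $\mathcal G$ these coordinates make a nonpositive contribution to $w^\top\Sigma w$. It follows that $|w|\le\kappa^2|e_H|$.

By (7), on $\mathcal G$,
$$|e_H|\le|(e_0)_H|+\sum_{t=1}^T\rho^{t-1}|\xi_t(a_t)_H|+\kappa^2/n .$$
The first term has root mean square at most $C/\sqrt\ell$. By (4), $|\xi_t(a_t)_H|$ has root mean square at most $C(t+1)/\sqrt\ell$. Minkowski's inequality proves the third assertion. □

## 3 Two-sided collaborative double robustness

### 3.1 The formal robustness result

Consider a partition $\pi=(L,S,R)$ of $\{1,\dots,p\}$, in which any part may be empty. Think of $L$ as the treatment side and $R$ as the outcome side. Let $\Pi f$ be the least squares combination of $b_S$ that approximates $f$, and put $f^\perp=f-\Pi f$.

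We call $S$ a **separator** if, for some such partition,
$$\Psi(\varphi^\perp)=0\quad\text{and}\quad\langle b_k,\varphi^\perp\rangle=0
\qquad\text{for all }k\in L,\ \varphi\in\{r\}\cup\{b_j:j\in R\}. \tag{8}$$
When a clever covariate exists, $\Psi(f)=\langle h_0,f\rangle$. Then (8) says that $(h_0,b_L)$ and $(r,b_R)$ are orthogonal after $b_S$ is regressed out.

To allow approximate separation, define
$$\delta(\pi)=\sup\big|a_0\Psi(\varphi^\perp)+\langle a^\top b_L,\varphi^\perp\rangle\big|,
\qquad\varphi=c_0r+c^\top b_R,$$
where the supremum is over unit vectors $(a_0,a)$ and $(c_0,c)$. Condition (8) is equivalent to $\delta(\pi)=0$.

There are two extreme cases.

- If $r$ is a combination of $b_S$, then (8) holds with $R=\emptyset$. This is the finite basis version of the condition of van der Laan and Gruber.
- If $h_0$ is a combination of $b_S$, then (8) holds with $L=\emptyset$.

In general both sides may be large.

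**Theorem 2 (Two-sided collaborative double robustness).** *Assume (D). Let $\theta$ and $\beta$ be $\lambda$-balanced for $F^h$ and $F^Q$, respectively. For every partition with $\delta(\pi)\le1$,*
$$|P_0D(\theta,\beta)-\psi_0|\le C\{|S|\lambda^2+\delta(\pi)\}.$$

**Proof.** Write $s=|S|$, $\delta=\delta(\pi)$ and $\epsilon=\lambda\sqrt s+\delta$. Put
$$h=\theta^\top b,\qquad q=\beta^\top b,\qquad v=r-q.$$
Subscripts denote partial sums, as in $h_R=\theta_R^\top b_R$. Define the linear functionals
$$U(f)=\Psi(f)-\langle h,f\rangle,\qquad V(f)=\langle v,f\rangle .$$
Then $P_0D(\theta,\beta)-\psi_0=-U(v)$.

The numbers $U(b_k)$ and $V(b_k)$ are the gradients that appear in (1). For $f=c^\top b_S$ we have $|c|_1\le\kappa\sqrt s\,\|f\|$, and so
$$|U(f)|,\ |V(f)|\le2\kappa\lambda\sqrt s\,\|f\|. \tag{9}$$

*Step 1: the fitted clever covariate has little weight on the outcome side.* Because $h_R^\perp$ is orthogonal to $b_S$,
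$$U(h_R^\perp)=\{\Psi(h_R^\perp)-\langle h_L,h_R^\perp\rangle\}-\|h_R^\perp\|^2 .$$
By (2), the term in braces is at most $C\delta|\theta_R|$. The function $h_R^\perp$ is a combination of $b$ whose coefficients on $R$ are $\theta_R$. Hence $\|h_R^\perp\|\ge|\theta_R|/\kappa$.

On the other hand, (1) and (9) give
$$U(h_R^\perp)=U(h_R)-U(\Pi h_R)\ge\tfrac12\lambda|\theta_R|_1-C\lambda\sqrt s\,|\theta_R| .$$
Combining the two displays,
$$\kappa^{-2}|\theta_R|^2+\tfrac12\lambda|\theta_R|_1\le C\epsilon|\theta_R| .$$
Therefore
$$|\theta_R|\le C\epsilon,\qquad\lambda|\theta_R|_1\le C\epsilon^2. \tag{10}$$

*Step 2: the outcome fit has little weight on the treatment side.* Put $\varphi=r-q_R$. Then
$$V(q_L^\perp)=\langle q_L,\varphi^\perp\rangle-\|q_L^\perp\|^2\le C\delta|\beta_L|-\kappa^{-2}|\beta_L|^2 .$$
By (1) and (9), the left side is at least $\frac12\lambda|\beta_L|_1-C\lambda\sqrt s\,|\beta_L|$. As in Step 1,
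$$|\beta_L|\le C\epsilon,\qquad\lambda|\beta_L|_1\le C\epsilon^2. \tag{11}$$

*Step 3: the bias.* We have the two identities
$$v=\Pi v+\varphi^\perp-q_L^\perp,\qquad
\langle h_R,\varphi^\perp\rangle=V(h_R^\perp)+\langle q_L,h_R^\perp\rangle .$$
They give
$$U(v)=U(\Pi v)-U(q_L^\perp)-V(h_R^\perp)
+\{\Psi(\varphi^\perp)-\langle h_L,\varphi^\perp\rangle\}-\langle q_L,h_R^\perp\rangle .$$
By (2) and the definition of $\delta$, the last two terms are at most $C\delta$ in absolute value.

Since $\|\Pi v\|^2=V(\Pi v)$, two applications of (9) give $|U(\Pi v)|\le Cs\lambda^2$. By (1), (9) and (10),
$$|V(h_R^\perp)|\le2\lambda|\theta_R|_1+C\lambda\sqrt s\,|\theta_R|\le C\epsilon^2 .$$
In the same way, (11) gives $|U(q_L^\perp)|\le C\epsilon^2$. Finally, $\epsilon^2\le2s\lambda^2+2\delta$. □

The fits are computed without reference to a partition, so the bound holds for all partitions at once.

### 3.2 Examples

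#### 3.2.1 Example I: Additive causal effect

**Lemma 1.** *In the setting of Section 1.2, assume that $\Sigma$ is nonsingular. Suppose there are a reduction $W^*$ of $W$ and a partition $X=(X_L,X_S,X_R)$ with the following properties:*

- *$g_0$, $X_L$ and $X_S$ are functions of $W^*$;*
- *the conditional means of $r(0,W)$, $r(1,W)$ and $X_R$, given $W^*$, are linear in $X_S$.*

*Then $(AX_S,(1-A)X_S)$ is a separator.*

**Proof.** Partition $b$ as $X$ is partitioned. Let $\varphi$ be $r$ or a component of $b_R$. The function $\tilde\varphi(a,W)=E_0\{\varphi(a,W)\mid W^*\}$ is a combination of $b_S$.

For each $a$, the difference $(\varphi-\tilde\varphi)(a,W)$ has conditional mean zero given $W^*$. Thus $\Psi(\varphi-\tilde\varphi)=0$. Since $A$ is independent of $W$ given $W^*$, the difference is also orthogonal to every function of $(A,W^*)$, including $b_S$ and $b_L$. Hence $\varphi^\perp=\varphi-\tilde\varphi$, and (8) holds. □

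Let $I_g$ be the set of covariates on which $g_0$ depends. Let $I_Q$ be the set on which $r(0,\cdot)$ or $r(1,\cdot)$ depends.

**Arbitrary functions of independent covariates.** Let $W$ be uniform on $\{-1,1\}^d$. Let $Y$ and $\bar Q$ be bounded, let $\alpha\le g_0\le1-\alpha$ for some $\alpha>0$, and suppose $|I_g\cap I_Q|\le k$. Take $X$ to consist of all products of at most $k$ distinct coordinates.

Apply Lemma 1 with $W^*=W_{I_g}$. Let $X_S$ contain the products within $I_g\cap I_Q$, and $X_L$ the other products within $I_g$. The remaining products have conditional mean zero given $W^*$. The conditional mean of $r(a,W)$ depends only on $W_{I_g\cap I_Q}$, so it is linear in $X_S$. Thus there is a separator of size at most $2^{k+1}$, and $p\le2(d+1)^k$.

The components of $X$ are orthonormal, so $\Sigma\succeq\alpha I$. Polynomials $f$ of degree at most $k$ satisfy $\|f\|_8\le7^{k/2}\|f\|$ (Bonami, 1970). Hence (D) holds with $\kappa$ depending only on $k$, $\alpha$ and the bounds on $Y$ and $\bar Q$.

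**Dependent Gaussian covariates.** Let $W$ be centered Gaussian, with covariance eigenvalues bounded above and away from zero. Let $Q_0(a,\cdot)$ be affine, let $Y$ have bounded sub-Gaussian norm, and take $\bar Q=0$ and $X=(1,W)$. Assume only that $\alpha\le P_0(A=1)\le1-\alpha$.

Suppose a set $S_0$ of covariates meets every path from $I_g$ to $I_Q$ in the conditional independence graph of $W$, including paths of length zero. Let $L_0$ contain the vertices that can be reached from $I_g$ without meeting $S_0$, and let $R_0$ contain the remaining vertices outside $S_0$. Then $I_Q\subset R_0\cup S_0$, and $E_0(W_{R_0}\mid W_{L_0},W_{S_0})$ is linear in $W_{S_0}$. Lemma 1 gives a separator of size $2(|S_0|+1)$. By Menger's theorem, the smallest possible $|S_0|$ is the largest number of vertex-disjoint paths from $I_g$ to $I_Q$.

The moment and tail conditions are immediate. For nondegeneracy, a normal variable $f$ with $Ef^2=1$ satisfies $\Pr(|f|\le t)\le2t$ for $t\le1/4$. Taking $t=\alpha/4$ gives $E_0Af^2\ge\alpha^3/32$, and likewise for $1-A$. So (D) holds even when treatment is a deterministic function of the covariates.

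#### 3.2.2 Example II: A regression coefficient

Let $(A,W)$ be centered Gaussian, with covariance eigenvalues bounded above and away from zero. Let $Y$ have bounded sub-Gaussian norm, and suppose $Q_0=\psi_0A+\beta_0^\top W$. Take
$$b=(A,W),\qquad\bar Q=0,\qquad m(Z,f)=f(A+1,W)-f(A,W).$$
Then (D) holds.

Suppose a set $S_0$ of covariates meets every path from $A$ to the support of $\beta_0$ in the conditional independence graph of $(A,W)$. Let $S=\{A\}\cup S_0$. Let $L$ contain the covariates that can be reached from $A$ without meeting $S_0$, and let $R$ contain the rest.

Each $\varphi^\perp$ in (8) is then a combination of the variables $W_j-E_0(W_j\mid W_{S_0})$, $j\in R$. These do not involve $A$, and they are independent of $(A,W_L,W_{S_0})$. Hence $S$ is a separator.

Two possible choices of $S_0$ are the support of $\beta_0$ and the set of neighbors of $A$. These give the two sparsity measures of the debiased lasso literature. The smallest cut can be bounded while both of these sets have size proportional to $p$.

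## 4 Asymptotic linearity

From now on, $\theta_\lambda$ and $\beta_\lambda$ denote the population lasso solutions for $F^h$ and $F^Q$. Define
$$D_\lambda=D(\theta_\lambda,\beta_\lambda),\qquad
\sigma_\lambda^2=\mathrm{Var}_0D_\lambda,\qquad
B=\min_{\pi:\,\delta(\pi)\le1}\Big\{\frac{|S|\ell}n+\delta(\pi)\Big\},$$
with $B=\infty$ if no partition qualifies.

**Theorem 3.** *Assume (D), $n\ge n_*$ and $\ell\le n$. Then $\|D_\lambda\|_4\le C$, and for every $x>0$,*
$$\Pr\Big\{|\psi_n-\psi_0-(P_n-P_0)D_\lambda|>CB+\frac x{\sqrt{n\ell}}\Big\}
\le C\Big\{\frac1{x^2}+\frac{(\log n)^2}n\Big\}.$$
*In particular, uniformly over laws that satisfy (D) and have a separator of size at most $s$,*
$$\psi_n-\psi_0=O_P\{n^{-1/2}+s\log(pn)/n\}.$$

**Proof.** For coefficient vectors that satisfy (2), Hölder's inequality and (D) give
$$\|D(\theta,\beta)\|_4\le C,\qquad
\|D(\theta,\beta)-D(\theta',\beta')\|\le C(|\theta-\theta'|+|\beta-\beta'|). \tag{12}$$

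Let $\hat D=D(\hat\theta,\hat\beta)$ be fitted on one half, and let $P_n'$ be the empirical distribution of the other half. Then
$$P_n'\hat D-\psi_0=(P_n'-P_0)D_\lambda+(P_n'-P_0)(\hat D-D_\lambda)+(P_0\hat D-\psi_0).$$

Let $\mathcal G$ be the intersection of the two events supplied by Theorem 1. On $\mathcal G$, Theorem 2 bounds the last term by $CB$. Theorem 1 and (12) give
$$E\{\|\hat D-D_\lambda\|^2\,1_{\mathcal G}\}\le C/\ell. \tag{13}$$
Conditioning on the training half shows that the middle term, multiplied by $1_{\mathcal G}$, has second moment at most $C/(n\ell)$.

Apply Markov's inequality, and average the two halves with weights proportional to their sizes. □

### 4.1 Statistical inference

**Corollary 1.** *Let $\mathcal M_n$ be models satisfying (D) with a common $\kappa$, and let $\ell\le n$. Suppose that $\sup_{\mathcal M_n}\sqrt nB\to0$, and that $\sigma_\lambda$ is uniformly bounded away from zero. Then*
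$$\sup_{P_0\in\mathcal M_n}\sup_z\Big|\Pr\Big\{\frac{\sqrt n(\psi_n-\psi_0)}{\sigma_n}\le z\Big\}-\Phi(z)\Big|\to0 .$$

**Proof.** Since $\ell\to\infty$, the remainder in Theorem 3 is uniformly $o_P(n^{-1/2})$. The Berry–Esseen theorem applies uniformly to $(P_n-P_0)D_\lambda$.

By (13) and the triangle inequality, $\sigma_n$ differs from the empirical standard deviation of $D_\lambda$ by $O_P(\ell^{-1/2})$. The latter differs from $\sigma_\lambda$ by $o_P(1)$, because the fourth moment is bounded. Both statements are uniform, and the result follows. □

Thus $\psi_n\pm1.96\,\sigma_n/\sqrt n$ has uniformly correct asymptotic coverage. The variance needs no contribution from either nuisance fit, although both fits may be inconsistent.

The condition on $\sigma_\lambda$ is easy to check. In all our examples the basis function $A$ has $\Psi(A)=1$, so stationarity gives $\|\theta_\lambda^\top b\|\ge(1-\lambda)/\kappa$. Also
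$$\sigma_\lambda^2\ge E_0\{(\theta_\lambda^\top b)^2\,\mathrm{Var}_0(Y\mid Z)\}.$$
It therefore suffices that $\ell=o(n)$ and that $\mathrm{Var}_0(Y\mid Z)$ is bounded away from zero. This proves the claim made in Section 1.2.

### 4.2 Efficiency and super efficiency

Suppose $h_0=\theta^{*\top}b$, where $\theta^*$ has $s^*$ nonzero entries. Put $w=\theta_\lambda-\theta^*$. Stationarity gives
$$w^\top\Sigma w=-\lambda z_\lambda^\top w\le\lambda\sqrt{s^*}\,|w|,$$
so $|w|\le\kappa^2\lambda\sqrt{s^*}$. The same argument applies to $r$. If both have sparsity $o(n/\ell)$, then $D_\lambda-\psi_0$ approaches the nonparametric efficient influence curve in $L^2(P_0)$. Under the conditions of Corollary 1, the estimator is then efficient.

With many weak instruments, the variance can be far below the nonparametric bound. Take $W\sim N(0,I_d)$ with $d\ge n$ and $\ell=o(n)$, and use $X=(1,W)$ and $\bar Q=0$. Let $\mathrm{logit}\,g_0=c\sum_jW_j/\sqrt d$, and let $Y$ be an independent standard normal variable.

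By symmetry and Bessel's inequality, $|E_0AW_j|\le(2d)^{-1/2}$. The stationarity conditions are therefore solved by
$$\theta_\lambda^\top b=2(1-\lambda)(2A-1),\qquad\beta_\lambda=0 .$$
Hence $\sigma_\lambda^2\to4$, as in a balanced randomized trial. The nonparametric bound is $2+2e^{c^2/2}$, which is unbounded in $c$. Coverage remains uniform over the separator model by Corollary 1. We make no such claim for the full nonparametric model.

## 5 Optimality

We use the following standard form of Le Cam's argument. Suppose every component of a mixture has a parameter value that differs from that of a null law by at least $2u$. If the chi-squared divergence of the mixture sample from the null sample is at most 1, then their total variation distance is at most $1/2$. Every estimator then has error at least $u$, with probability at least $1/4$, at one of these laws.

### 5.1 The rate of Theorem 3

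Consider the additive causal effect with $X=(1,W)$, $W\in\mathbb R^d$ and $\bar Q=0$. Let $\mathcal M(s,\kappa)$ contain the laws with $0<g_0<1$ that satisfy (D) and have a separator of size at most $s$. The next proof adapts the sparse lower bounds of Ren et al. (2015) and Cai and Guo (2017).

**Theorem 4.** *There are absolute constants $c>0$ and $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $4\le s\le d$, every estimator $\tilde\psi$ satisfies*
$$\sup_{\mathcal M(s,\kappa)}\Pr\Big[|\tilde\psi-\psi_0|\ge c\Big\{\frac1{\sqrt n}+\min\Big(1,\frac{s\log(1+d/s^2)}n\Big)\Big\}\Big]\ge\frac14 .$$

**Proof.** Under the null law, let $A\sim\mathrm{Bernoulli}(1/2)$, $Y\sim N(0,1)$ and $W\sim N(0,I_d)$ be independent. Changing the conditional mean of $Y$ to $A/\sqrt n$ changes the effect by $n^{-1/2}$. The chi-squared divergence is $\{(1+e^{1/n})/2\}^n-1\le1$. This gives the first term.

For the second term, put
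$$j=\lfloor s/2\rfloor-1\ge s/5,\qquad
a^2=\min\Big\{\frac{\log(1+d/s^2)}{3n},\frac1{16j}\Big\}.$$
For a set $J$ of $j$ covariates, keep the null law of $(A,Y)$ and let
$$W\mid A,Y\sim N\{a(2A-1+Y)1_J,\,I_d\}.$$
Gaussian conditioning gives
$$Q_0(A,W)=\frac{a\,1_J^\top W-a^2j(2A-1)}{1+a^2j},\qquad
|\psi_0|=\frac{2a^2j}{1+a^2j}\ge a^2j .$$

This regression uses $2(j+1)\le s$ basis functions, which form a separator. Given $A$, the vector $W$ is Gaussian, with mean of norm at most $1/4$ and covariance between $I_d$ and $\frac{17}{16}I_d$. So (D) holds with an absolute constant, as it does for the two earlier laws.

For $0\le t\le1/16$,
$$E\exp\{t(2A-1+Y)^2\}=(1-2t)^{-1/2}e^{t/(1-2t)}\le e^{3t}.$$
Mix uniformly over $J$, and let $J'$ be an independent copy of $J$. The moment generating function of $|J\cap J'|$ is at most that of a binomial variable with parameters $j$ and $j/d$ (Hoeffding, 1963). Thus
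$$1+\chi^2\le Ee^{3na^2|J\cap J'|}
\le\exp\Big\{\frac{j^2}d(e^{3na^2}-1)\Big\}\le e^{1/4}.$$
Le Cam's argument gives the second term. Taking the larger of the two bounds completes the proof. □

Suppose $d\ge n$, $4\le s\le d^{1/3}$ and $s\log d\le n$. Theorems 3 and 4 then show that the minimax rate in probability is
$$n^{-1/2}+s\log d/n .$$
The laws in the lower bound have both nuisance functions depending on fewer than $s$ covariates. Adding arbitrarily complex treatment and outcome sides therefore does not change the rate.

### 5.2 Arbitrarily dependent binary covariates

Without a design condition, a small separator still permits consistent estimation, but the root-$n$ rate is lost.

Fix $k\ge1$ and $\alpha\in(0,1/2)$. Let $W\in\{-1,1\}^d$ and $Y(a)\in[0,1]$. Let $\mathcal N$ contain the laws with the following two properties.

**Separation:** for some partition $(L,S,R)$ of the covariates with $|S|\le k$, the vector $(A,W_L)$ is independent of $(Y(0),Y(1),W_R)$ given $W_S$.

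**Positivity on small sets:** $\alpha\le P_0(A=1\mid W_J)\le1-\alpha$ whenever $|J|\le2k$.

**Theorem 5.** *There are constants $c,C>0$, depending only on $k$ and $\alpha$, such that the following hold for the additive causal effect whenever $d\ge2$.*

1. *Some estimator has error at most $C\sqrt{\log d/n}$, with probability at least $1-d^{-3}$, at every law in $\mathcal N$.*
2. *Every estimator has error at least $c\min(1,\sqrt{\log d/n})$, with probability at least $1/4$, at some law in $\mathcal N$.*

**Proof.** Let $\psi_J$ be the population effect obtained by stratifying on $W_J$. Separation implies that $A$ is independent of $Y(a)$ given $W_J$ whenever $J\supset S$. Hence $\psi_J=\psi_0$ for all such $J$ with $|J|\le2k$. Let $\hat\psi_J$ be the empirical version, with an empty cell mean set to zero.

Let $e$ be the largest error among the sample averages of
$$1\{W_J=w\},\qquad1\{W_J=w,A=a\},\qquad Y1\{W_J=w,A=a\},$$
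over all $w$, $a$ and $|J|\le2k$. By Hoeffding's inequality and a union bound, $e\le C\sqrt{\log d/n}$ with probability at least $1-d^{-3}$.

A cell mean has error at most $2e/P_0(W_J=w,A=a)$. By positivity, each cell and arm contributes at most $e+2e/\alpha$ to the error of $\hat\psi_J$. Hence
$$\max_{|J|\le2k}|\hat\psi_J-\psi_J|\le\epsilon:=6\cdot4^ke/\alpha .$$

Following the comparison principle of Goldenshluger and Lepski (2011), choose $\hat J$ to minimize
$$\max_{|J'|\le k}|\hat\psi_{J\cup J'}-\hat\psi_J|$$
over $|J|\le k$. The criterion is at most $2\epsilon$ at $J=S$. Therefore
$$|\hat\psi_{\hat J}-\psi_0|\le|\hat\psi_{\hat J}-\hat\psi_{\hat J\cup S}|+\epsilon\le3\epsilon .$$

For the lower bound, let $A\sim\mathrm{Bernoulli}(1/2)$. Given $A$, let the $W_j$ be independent, with mean 0 if $A=1$ and mean $c_0$ if $A=0$. Positivity on small sets holds for a small enough $c_0=c_0(k,\alpha)>0$. Set $Y(0)=0$, and let
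$$Y(1)\mid A,W\sim\mathrm{Bernoulli}\{(1+tW_j)/2\}.$$
Then $S=\{j\}$ separates, and $\psi_0=1/2+tc_0/4$.

Relative to $t=0$, the likelihood ratio of one observation is $1+tAW_j(2Y-1)$. These perturbations are orthogonal for distinct $j$. Mixing uniformly over $j$, with $t^2=\min(1,\log d/n)$, gives
$$\chi^2=\frac{(1+t^2/2)^n-1}d\le\frac{\sqrt d-1}d\le\frac14 .$$
Le Cam's argument completes the proof. □

## 6 Discussion

Collaborative double robustness says that two wrong nuisance fits can yield an unbiased estimating function. Under (D), we have shown that this can be exploited uniformly and at the minimax rate. The cost depends on the smallest separator between treatment and outcome, and the separator never has to be identified.

The clever covariate in our estimator is fitted without the outcomes. The collaboration comes from the stationarity conditions, which keep each fit close to its own side of every separator.

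The results have several limitations.

- The estimator is a cross-fitted one-step estimator. We prove nothing about the greedy, cross-validated algorithm of van der Laan and Gruber.
- The tuning uses a known bound $\kappa$, and the constants have not been optimized. Condition (D) excludes designs with strong common factors.
- Separation in Theorem 3 is relative to the chosen basis. For general dependent binary covariates, Theorem 5 gives the rate $\sqrt{\log d/n}$, and its lower bound uses treatment probabilities that approach 0 and 1 given all of $W$. We do not know whether strict positivity given all of $W$ restores the root-$n$ rate in that model.
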